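# The memory cost of statistical efficiency in linear stochastic gradient methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) stores one vector of $p$ numbers and is statistically inefficient. Averaged SGD stores two vectors and is efficient. We study what is possible in between. We consider translation-equivariant procedures that keep the iterate and $k\le p$ further real registers, and that update them linearly from the stochastic gradient with arbitrary time-varying matrix gains. In the normal linear model with unknown design, every such procedure has worst-case asymptotic efficiency at most $k/p$. Conversely, we give an implicit SGD procedure with $k\ge1$ extra registers whose asymptotic variance is $\lceil p/k\rceil$ times the Cramér–Rao bound. It needs the sample size in advance, and it applies to normal, logistic and Poisson regression with any bounded nonsingular design. The optimal efficiency in the class is therefore exactly $k/p$ when $k$ divides $p$, and Polyak–Ruppert averaging uses the least memory that efficiency permits. For large $p$, the limit $k/p+\epsilon$ persists at condition numbers depending only on $\epsilon$, even if each gain is chosen using $o(p^2)$ bits of information about the design.

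## 1. Introduction

Stochastic approximation (Robbins & Monro, 1951) fits a model while holding little more than the current estimate. Toulis, Rennie & Airoldi (2014) measured the cost of this economy in generalized linear models (GLMs). With learning rate $\alpha/n$ and unit dispersion, explicit and implicit SGD have the same limiting variance. Along an eigenvector of the Fisher information with eigenvalue $\lambda>1/(2\alpha)$, this variance exceeds that of maximum likelihood by the factor

$$\frac{(\alpha\lambda)^2}{2\alpha\lambda-1}.\tag{1}$$

No choice of $\alpha$ makes (1) equal to one for two different eigenvalues. They left the design of optimal learning rates to future work.

There are two classical remedies. One multiplies the gradient by an estimate of the inverse information (Sakrison, 1965; Fabian, 1978), which takes order $p^2$ numbers. The other averages the iterates (Ruppert, 1988; Polyak & Juditsky, 1992), which takes a second vector and also works with implicit updates (Toulis et al., 2016; Asi & Duchi, 2019). With neither remedy, schedules that use the horizon reduce the loss to a logarithmic factor (Ge et al., 2019; Pan et al., 2022). This leaves open whether the loss in (1) comes from imperfect tuning or from storing too little.

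Known memory bounds address different questions. Sharan et al. (2019) and OpenAI (2026) separate quadratic from subquadratic memory in noiseless or nearly noiseless regression. Wu et al. (2026) count the bits needed for streaming mean estimation. To our knowledge, no earlier result separates the efficiency attainable with one vector from that attainable with two.

We model an algorithm as a linear dynamical system driven by gradients, as Arjevani et al. (2016) and Lessard et al. (2016) do in deterministic optimization. Memory is the dimension $p+k$ of its state. We prove the following.

(i) In the normal model, every procedure in this class has worst-case efficiency at most $k/p$ (Theorem 2.1). Full efficiency on just two designs can already require $k\ge p$ (Proposition 4.1).

(ii) Implicit SGD that averages $k$ coordinates at a time, and then freezes them, has efficiency $1/\lceil p/k\rceil$. This holds in canonical GLMs with bounded features and unrestricted natural parameter, whatever the conditioning (Theorem 4.1).

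(iii) The bound in (i) has a version for fixed condition number $\kappa$ that allows design-dependent preconditioners (Theorem 4.2). For $1\le k\le p$ and design spectra in $[1/\kappa,1]$, the optimal worst-case efficiency is of order $k/p+1/\log\kappa$ (Corollary 4.1).

Efficiency always refers to the limit of large sample size at fixed $p$. Three lemmas are proved after the conclusion.

## 2. Stochastic approximation with auxiliary registers

Consider the normal model $y_n=x_n^\top\theta^*+\varepsilon_n$, where $\varepsilon_n\sim\mathcal N(0,\sigma^2)$ is independent noise. The features $x_n\in\mathbb R^p$ are i.i.d. from a *design* $Q$, meaning a bounded distribution with nonsingular second-moment matrix.

**Definition 2.1.** *A $k$-register procedure specifies, for each horizon $N$, a recursion*

$$\begin{pmatrix}\theta_n\\ r_n\end{pmatrix}=\begin{pmatrix}\theta_{n-1}\\ 0\end{pmatrix}+A_n(x_n)\,r_{n-1}+B_n(|x_n|)\,x_n\,(y_n-x_n^\top\theta_{n-1}),\qquad n\le N. \tag{2}$$

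*Here $r_n\in\mathbb R^k$, $r_0=0$, and $\theta_0$ is fixed. The matrix functions $A_n$ and $B_n$ have sizes $(p+k)\times k$ and $(p+k)\times p$. They are measurable, locally bounded, and may depend on $N$. The estimate is $\hat\theta_N=\theta_N$.*

The recursion is translation equivariant: shifting $\theta^*$ and $\theta_0$ together shifts every iterate. With $k=0$ it contains explicit and implicit SGD under any schedule, the latter through $B_n=a_n(1+a_n|x_n|^2)^{-1}I$. It also contains explicit SGD with any prescribed sequence of preconditioners. With $k=p$ it contains momentum, Nesterov's method, mini-batching and averaging. For averaging, $r_n$ is the average minus the iterate, and it is added to the iterate at the last step.

Some restriction on the update is necessary, since an unrestricted real register can hold a whole matrix in its digits.

With $\mathcal I$ the Fisher information of one observation, define

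$$\operatorname{eff}(\theta^*,Q)=\liminf_{N\to\infty}\frac{p}{N\,\mathbb E\,(\hat\theta_N-\theta^*)^\top\mathcal I\,(\hat\theta_N-\theta^*)} .$$

An estimator attaining the Cramér–Rao bound has efficiency one. The *worst-case efficiency* is the infimum over $\theta^*$ and $Q$.

**Theorem 2.1.** *Consider the normal model, and let $0\le k\le p$.*

(a) *Every $k$-register procedure has worst-case efficiency at most $k/p$.*

(b) *If $k\ge1$, some $k$-register procedure has efficiency $1/\lceil p/k\rceil$ for every $\theta^*$ and every design.*

*In particular, the optimal worst-case efficiency equals $k/p$ when $k=0$ or $k$ divides $p$.*

## 3. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm.

In a canonical GLM, the density of $y$ given $x$ is $\exp\{(y\,x^\top\theta^*-b(x^\top\theta^*))/\psi\}$ with respect to a fixed measure. The transfer function is $h=b'$. We put

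$$H=\mathbb E\,h'(x^\top\theta^*)xx^\top=\psi\,\mathcal I .$$

The normal model has $h(t)=t$ and $\psi=\sigma^2$.

**Assumption 3.1.** *The observations are i.i.d. from the model. The function $b$ is finite on $\mathbb R$ with $b''>0$, the features satisfy $|x|\le R$, and $\mathbb E\,xx^\top$ is nonsingular.*

### 3.1. Implicit SGD with block averaging

Split the coordinates into $q=\lceil p/k\rceil$ consecutive blocks of size at most $k$. Let $\Pi_j$ be the coordinate projection onto blocks $j,\dots,q$, and let $\Pi_0=I$.

**Algorithm 1** (average, then freeze). Set $a=N^{-2/3}$, $n_0=\lceil N^{3/4}\rceil$ and $n_1=\lfloor (N-n_0)/q\rfloor$. Phase $0$ uses $n_0$ observations, and each of the phases $1,\dots,q$ uses $n_1$. In phase $j$:

1. For each observation, solve $\xi_n=a\,[\,y_n-h(x_n^\top\theta_{n-1}+\xi_n|x_n|^2)\,]$ and set $\theta_n=\theta_{n-1}+\xi_n\Pi_jx_n$.
2. If $j\ge1$, maintain the running mean of block $j$ of $\theta_{n-1}$ over the phase.
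3. If $j\ge1$, overwrite block $j$ of the iterate with this mean when the phase ends.

The scalar equation is that of Toulis et al. (2014). Since $h$ is increasing, its unique root lies between $0$ and $a[y_n-h(x_n^\top\theta_{n-1})]$. Each step costs $O(p)$ operations and one scalar solve.

In the normal model the algorithm has the form (2), with $r_n$ equal to the running mean minus the corresponding block of the iterate.

Keeping optimizer state for one block at a time is a known way to save memory (Luo et al., 2024). Here the order of operations matters. Later blocks keep moving while block $j$ is averaged, so they are partialled out, as in Frisch & Waugh (1933).

### 3.2. Designs and subspaces

Let $H=U\Lambda U^\top$, with $U\in SO(p)$, $\Lambda=\operatorname{diag}(\lambda_i)$ and $1\ge\lambda_1\ge\dots\ge\lambda_p>0$. The design $Q_H$ gives probability $\lambda_i/p$ to $\sqrt p$ times the $i$-th column of $U$, and the remaining probability to $0$. Its second-moment matrix is $H$. Under $Q_H$ we may replace $B_n(|x_n|)$ by the constant matrix $B_n=B_n(\sqrt p)$.

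We use no other property of $Q_H$. When the gains do not depend on $|x_n|$ and $A_n(x_n)$ is integrable, our impossibility results hold equally for Gaussian features $\mathcal N(0,H)$.

Put $Z=U\Lambda^{1/2}$. For a subspace $\mathcal S\subset\mathbb R^p\times\mathbb R^p$ and $c>0$, define

$$\mathcal S^H=\{(Z^{-1}\ell,\;Z^\top w):(\ell,w)\in\mathcal S\},\qquad \mathcal S[c]=\{(\ell,cw):(\ell,w)\in\mathcal S\}.$$

These two operations commute. Write the orthogonal projection onto $\mathcal S$ as

$$P=\begin{pmatrix}I-G&T\\T^\top&F\end{pmatrix},$$

and let $f,g\in[0,1]^p$ be the diagonals of $F,G$. View $f$ as a step function on $[0,p]$ and set

$$d(f)=\int_0^{\operatorname{tr}F}(1-f)=\int_{\operatorname{tr}F}^p f .$$

Define $d(g)$ in the same way. The *defect* of $\mathcal S$ is $d(\mathcal S)=d(f)+d(g)$.

Let $V(f)=\sum_i f_i(1-f_i)$ and $V=V(f)+V(g)$. From $P^2=P$ we have $F-F^2=T^\top T$ and $G-G^2=TT^\top$. Hence $\|T\|^2\le V(f)\le 2d(f)$, and likewise for $g$. Therefore

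$$2\|T\|^2\le V\le 2\,d(\mathcal S). \tag{3}$$

## 4. Statistical analysis

The first lemma turns a procedure into a path of matrices that runs from near $0$ to $I$. The energy of the path bounds the risk from below, and the memory limit constrains its velocity. Let $J=\binom{I}{0}$, of size $(p+k)\times p$, and

$$\mathcal R_n=\{(J^\top v,\;B_n^\top v):v\in\mathbb R^{p+k}\},\qquad p\le\dim\mathcal R_n\le p+k .$$

**Lemma 4.1.** *Run (2) under $Q_H$. There are $p\times p$ matrices $M_0,\dots,M_N$, not depending on $\theta^*$, with $M_N=I$ and increments $W_n=M_n-M_{n-1}$, such that:*

(a) *the columns of $\binom{M_n}{W_n}$ lie in $\mathcal R_n^H$;*

(b) *$\mathcal E_N:=N\sum_n\|W_n\|^2\le N\,\mathbb E(\hat\theta_N-\theta^*)^\top\mathcal I(\hat\theta_N-\theta^*)$;*

(c) *if $\operatorname{eff}(\theta^*,Q_H)>0$ for all $\theta^*$, then $M_0\to0$ as $N\to\infty$.*

We measure progress along the path with a potential. For $0<\delta\le1$, let $\varphi(0)=0$ and $\varphi'(s)=\min\{s/\delta,\,1,\,1/s\}$. Let $\Phi(M)$ be the sum of $\varphi$ over the singular values of $M$. Then $\Phi(0)=0$ and $\Phi(I)=p(1-\delta/2)$.

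The gradient $\nabla\Phi(M)$ is obtained by applying $\varphi'$ to the singular values. It is $(1/\delta)$-Lipschitz in Frobenius norm. This follows by applying the corresponding standard fact for symmetric matrices to $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$ and the odd extension of $\varphi'$.

**Lemma 4.2.** *Suppose that $p\le\dim\mathcal S\le p+k$ and that the columns of $\binom MW$ lie in $\mathcal S$. For integers $j$, put $d_j=d(\mathcal S[e^{-j}])$. Then*

$$\langle\nabla\Phi(M),W\rangle\le\sqrt{k+X}\,\|W\|+\delta\|W\|^2+Y,$$

*where*

$$X=6d_0+10\sum_{0\le j<2\log(1/\delta)}d_j,\qquad Y=10\sum_{j<0}e^{j+1}d_j .$$

Without a constraint, the coefficient of $\|W\|$ could be $\sqrt p$. Small defects reduce it to about $\sqrt k$, so that each observation is useful in only $k$ directions. The next lemma shows that a randomly rotated, ill-conditioned design makes the defect of any fixed subspace small.

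**Lemma 4.3.** *Fix a subspace $\mathcal S$ and $\gamma>0$, and let $U$ be uniform on $SO(p)$.*

(a) *If $\Lambda$ is fixed and $\lambda_i/\lambda_{i+1}\ge e^\gamma$ for all $i$, then $\mathbb E\,d(\mathcal S^H)\le4+3/\gamma$.*

(b) *If the variables $-\log\lambda_i$ are uniform on $[(2i-2)\gamma,(2i-1)\gamma]$, independently of each other and of $U$, then $\mathbb E\,d(\mathcal S^H)\le(4p/\gamma+7/\gamma^2)^{1/2}$.*

(c) *If $\Lambda$ is fixed and $\lambda_1/\lambda_p\le\kappa$, then $U\mapsto d(\mathcal S^H)$ is $6\sqrt{\kappa p}$-Lipschitz in the geodesic Frobenius metric.*

### 4.1. Asymptotic variance of block averaging

**Theorem 4.1.** *Let Assumption 3.1 hold, let $1\le k\le p$, and fix $\theta_0$. The output of Algorithm 1 satisfies*

$$\sqrt N(\hat\theta_N-\theta^*)\ \Rightarrow\ \mathcal N\big(0,\ \lceil p/k\rceil\,\mathcal I^{-1}\big),$$

*and its second moments converge to those of the limit.*

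*Proof.* In this proof, constants may depend on everything except $N$. Put $u_n=\theta_n-\theta^*$, $\rho=|u_0|+1$ and $\varepsilon_n=y_n-h(x_n^\top\theta^*)$. Define

$$\mu(u)=\mathbb E\,[h(x^\top(\theta^*+u))-h(x^\top\theta^*)]\,x .$$

On the ball of radius $\rho+1$, the map $\mu$ is Lipschitz, $\mu(u)=Hu+O(|u|^2)$, and $u^\top\mu(u)\ge c_0|u|^2$ for some $c_0>0$. The martingale differences

$$D_n=\big\{[y_n-h(x_n^\top\theta_{n-1})]x_n+\mu(u_{n-1})\big\}\mathbf 1\{|u_{n-1}|\le\rho\}$$

have uniformly bounded moments of every order.

Let $\mathcal A$ be the event that $\max_n|y_n|\le N^{0.01}$ and that every sum of at most $\lceil1/a\rceil$ consecutive $D_n$ has norm at most $N^{0.01}a^{-1/2}$. The Burkholder and Markov inequalities, with a union bound, give $\mathbb P(\mathcal A^c)=O(N^{-s})$ for every $s$.

*Step 1: localization.* Work on $\mathcal A$, with $N$ large. While $|u_{n-1}|\le\rho$, the bracket for the root gives $\xi_n=O(aN^{0.01})$. Hence, in a phase with projection $\Pi$,

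$$u_n=u_{n-1}+a\Pi\,[-\mu(u_{n-1})+D_n+O(aN^{0.01})]. \tag{4}$$

Divide the phase into windows of length $\lceil1/a\rceil$. Let $\zeta_n$ be the contribution of the last two terms of (4) since the start of the current window. Then $|\zeta_n|\le\eta:=N^{-0.32}$.

Let $\phi$ be the norm of the frozen part $(I-\Pi)u_n$, and put $v_n=\Pi u_n-\zeta_n$. For $v=\Pi v$ in the ball we have $|v-a\Pi\mu(v)|\le(1-c_0a/2)|v|$. Thus, within a window,

$$|v_n|\le(1-c_0a/2)|v_{n-1}|+Ca(\phi+\eta).$$

After $i$ complete windows, and throughout the next one, it follows that

$$|\Pi u_n|\le e^{-c_0i/2}|\Pi u_{\rm start}|+C'(\phi+\eta).$$

In phase $0$ we have $\phi=0$, so by induction the error never leaves the ball of radius $\rho$. Since $an_0\ge N^{1/12}$, that phase ends with $|u_n|=O(\eta)$. Each later phase preserves this order, and so does overwriting a block by its mean. Therefore $\max_{n\ge n_0}|u_n|\le C''\eta$ on $\mathcal A$.

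*Step 2: averaging.* For $j\ge1$, let $\bar u_j$ and $\bar s_j$ be the means of $u_{n-1}$ and $\varepsilon_nx_n$ over phase $j$. Sum (4) over the phase, before the overwrite, and divide by $an_1$. On $\mathcal A$ this gives

$$\Pi_j\Big(\frac1{n_1}\sum_n D_n-H\bar u_j\Big)=O\Big(\frac{\eta}{an_1}+\eta^2+aN^{0.01}\Big)=O(N^{-0.64}).$$

The variables $(D_n-\varepsilon_nx_n)\mathbf 1\{|u_{n-1}|\le C''\eta\}$ are martingale differences of size $O(\eta)$. Their mean is $O(\eta N^{-1/2})$ in $L^2$. Consequently

$$\mathbf 1_{\mathcal A}\,\Pi_j(\bar s_j-H\bar u_j)=o_{L^2}(N^{-1/2}). \tag{5}$$

*Step 3: the exceptional event.* Since $h$ is increasing, there is a secant slope $\nu_n\ge0$ such that

$$\xi_n=\frac{a(\varepsilon_n-\nu_nx_n^\top u_{n-1})}{1+a\nu_n|x_n|^2}.$$

The matrix $a\nu_nx_nx_n^\top/(1+a\nu_n|x_n|^2)$ has eigenvalues in $[0,1]$. Hence, on every sample path,

$$|\Pi u_n|\le|\Pi u_{n-1}|+|(I-\Pi)u_{n-1}|+aR|\varepsilon_n| .$$

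The final error $\hat u=\hat\theta_N-\theta^*$ is therefore at most $(CN)^{q+1}(|u_0|+\max_n|\varepsilon_n|)$ in norm. By Cauchy–Schwarz, $\mathbf 1_{\mathcal A^c}\hat u$ and $\mathbf 1_{\mathcal A^c}\bar s_j$ are $o_{L^2}(N^{-1/2})$.

*Step 4: back substitution.* Factor $H=KK^\top$ with $K$ upper triangular. Then $\Pi_jK^{-1}=\Pi_jK^{-1}\Pi_j$, so (5) gives

$$\mathbf 1_{\mathcal A}\,\Pi_j(K^{-1}\bar s_j-K^\top\bar u_j)=o_{L^2}(N^{-1/2}).$$

Block $j$ of $K^\top\bar u_j$ depends only on the first $j$ blocks of $\bar u_j$. These equal the first $j$ blocks of $\hat u$. Together with Step 3, this yields

$$(K^\top\hat u)_{\text{block }j}=(K^{-1}\bar s_j)_{\text{block }j}+o_{L^2}(N^{-1/2}).$$

The vectors $K^{-1}\bar s_j$ are independent, centered sample means with covariance $\psi I/n_1$. Since $N/n_1\to q$, the vector $\sqrt N K^\top\hat u$ converges to $\mathcal N(0,q\psi I)$, together with its second moments. Finally, $\psi H^{-1}=\mathcal I^{-1}$. □

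The normal case is Theorem 2.1(b). Step 3 is where the implicit update is needed: it controls the moments even when $h$ grows exponentially.

### 4.2. The limit on efficiency

*Proof of Theorem 2.1(a).* Give $(U,\Lambda)$ a distribution for which

$$\mathbb E\,d(\mathcal R_n^H[c])\le\Delta\qquad\text{for all }n,\ N\text{ and }c>0, \tag{6}$$

where $\Delta>0$. Let $\mathrm{eff}_*$ be the infimum of the efficiency over all $\theta^*$ and over the designs $Q_H$ in the support of this distribution. We may assume $\mathrm{eff}_*>0$. Put $v=p/\mathrm{eff}_*$. For each such $H$, Lemma 4.1 gives $\limsup\mathcal E_N\le v$ and $M_0\to0$.

Since $\nabla\Phi$ is Lipschitz,

$$p(1-\delta/2)-\Phi(M_0)\le\sum_n\langle\nabla\Phi(M_n),W_n\rangle+\frac{\mathcal E_N}{2\delta N}.$$

Fix $c>0$ and apply Lemma 4.2 to $(M_n,\,cNW_n)$ and $\mathcal R_n^H[cN]$. Let $\bar X_N$ and $\bar Y_N$ be the averages over $n$ of the resulting values of $X$ and $Y$. By Cauchy–Schwarz,

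$$\sum_n\langle\nabla\Phi(M_n),W_n\rangle\le\sqrt{(k+\bar X_N)\,\mathcal E_N}+\delta c\,\mathcal E_N+\bar Y_N/c .$$

Defects are at most $p$, so $\bar X_N$ is bounded. Thus, for each $H$,

$$p(1-\delta/2)\le\delta cv+\liminf_N\Big\{\sqrt{(k+\bar X_N)v}+\bar Y_N/c\Big\}.$$

By (6), $\mathbb E\bar X_N\le20\Delta\log(e/\delta)$ and $\mathbb E\bar Y_N\le16\Delta$. Take expectations using Fatou's lemma and Jensen's inequality, and then minimize over $c$:

$$p(1-\delta/2)\le\sqrt v\,\Big(\sqrt{k+20\Delta\log(e/\delta)}+8\sqrt{\delta\Delta}\Big).$$

Square both sides. Cauchy–Schwarz and the inequality $(1+\delta)/(1-\delta/2)^2\le1+7\delta$ give

$$p\cdot\mathrm{eff}_*\le(1+7\delta)\big(k+84\Delta\log(e/\delta)\big).$$

With $\delta=\Delta/(k+\Delta)$, this becomes

$$p\cdot\mathrm{eff}_*\le k+700\,\Delta\,\big[1+\log(1+k/\Delta)\big]. \tag{7}$$

The subspaces $\mathcal R_n[c]$ do not depend on $H$. Letting $\gamma\to\infty$ in Lemma 4.3(b), we can therefore take $\Delta$ arbitrarily small in (6). The right side of (7) then tends to $k$. □

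The value $k/p$ is approached on ill-conditioned designs. The need for a whole second vector does not depend on ill-conditioning.

**Proposition 4.1.** *If a $k$-register procedure has efficiency at least one for all $\theta^*$ under both $Q_{H_1}$ and $Q_{H_2}$, then $k\ge\operatorname{rank}(H_1-H_2)$.*

*Proof.* Under each design, Lemma 4.1 gives

$$N\sum_n\|W_n-I/N\|^2=\mathcal E_N-2\operatorname{tr}(I-M_0)+p\to0 .$$

By Cauchy–Schwarz, $M_n-(n/N)I\to0$ uniformly in $n$. We can also choose $n=n(N)\ge N/2$ so that $NW_n\to I$ under both designs. Pass to a subsequence on which $n/N\to t\ge1/2$.

Undoing the transformation by $Z$, we find that $\mathcal R_n[N]$ contains the columns of matrices converging to

$$\begin{pmatrix}tI&tI\\H_1^{-1}&H_2^{-1}\end{pmatrix}.$$

This limit has rank $p+\operatorname{rank}(H_1-H_2)$, while $\dim\mathcal R_n[N]\le p+k$. The claim follows from lower semicontinuity of rank. □

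### 4.3. Conditioning and preconditioning

We now let the procedure use knowledge of the design. Call it *$\beta$-informed* if the following hold. The functions $A_n$ may depend on $H$ arbitrarily. Each gain $B_n$ is chosen, with full knowledge of $H$, from a list of at most $e^\beta$ matrices. The lists are fixed in advance and may vary with $n$ and $N$. For example, diagonal or bounded-rank gains with $O(\log p)$ bits per parameter have $\beta=O(p\log p)$.

**Theorem 4.2.** *Let $p\ge2$ and $\kappa>1$. Consider the normal model with designs $Q_H$ whose eigenvalues are $\lambda_i=\kappa^{-(i-1)/(p-1)}$ and whose eigenvectors are arbitrary. On this family, every $\beta$-informed $k$-register procedure has worst-case efficiency at most*

$$\frac kp+C\,\frac{\Delta}{p}\log\Big(e+\frac k\Delta\Big),\qquad\Delta=1+\frac p{\log\kappa}+\sqrt{\kappa\beta},$$

*where $C$ is an absolute constant.*

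*Proof.* Take $U$ uniform. For each candidate gain and each scaling, Lemma 4.3(a) bounds the expected defect by $4+3p/\log\kappa$.

An $L$-Lipschitz function $\chi$ on $SO(p)$ satisfies $\log\mathbb Ee^{s(\chi-\mathbb E\chi)}\le Cs^2L^2/p$ (Meckes, 2019, Chapter 5). By Lemma 4.3(c), the expected maximum defect over a list is therefore at most $4+3p/\log\kappa+C\sqrt{\kappa\beta}$.

Lemmas 4.1 and 4.2 apply separately to each $H$. The derivation of (7) thus holds with each defect replaced by this maximum. □

In particular, for every $\epsilon>0$ there are $\kappa$ and $c>0$ such that the worst-case efficiency is at most $k/p+\epsilon$ whenever $k\le p$, $p\ge1/c$ and $\beta\le cp^2$. Within this class, near-efficiency requires either nearly a whole second vector or order $p^2$ bits of information about the design. These are the resources used by the two classical remedies.

**Corollary 4.1.** *Let $p\ge2$ and $\kappa\ge2$. Suppose that $1\le k\le p$, or that $k=0$ and $p\ge\log\kappa$. In the normal model, over all designs whose second-moment spectrum lies in $[1/\kappa,1]$, the optimal worst-case efficiency of $k$-register procedures is within absolute constant factors of $k/p+1/\log\kappa$.*

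*Proof.* Theorem 4.2 with $\beta=0$ gives the upper bound, because $\Delta\log(e+k/\Delta)\le\Delta+k$. For $k\ge1$, Algorithm 1 attains at least $k/(2p)$. It remains to attain order $1/\log\kappa$ with no registers. We use explicit SGD with step decay, following Ge et al. (2019).

Take $a_n=\kappa/n$ for $n\le N/2$. Split the remaining steps into $m=\lceil\log_2\kappa\rceil+1$ equal stages, up to rounding. In stage $j$, use the rate $2m\tau_j/N$, where $\tau_j=2^{m-j}$.

We use the following form of Chung's lemma (Chung, 1954). If $z_n\ge0$ and $z_n\le(1-(c+o(1))/n)z_{n-1}+(c'+o(1))/n^2$ with $c>1$, then $\limsup nz_n\le c'/(c-1)$.

The mean squared error $z_n$ satisfies

$$z_n\le(1-2a_n/\kappa+R^4a_n^2)z_{n-1}+\sigma^2R^2a_n^2 .$$

Hence $z_n=O(1/n)$ in the first half, and this persists in the second half because $a_n=O(1/N)$ there. Along an eigenvector with eigenvalue $\lambda$, the mean squared error $v_n$ satisfies

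$$v_n\le(1-a_n\lambda)^2v_{n-1}+a_n^2\lambda(\sigma^2+R^2z_{n-1}).$$

Since $\kappa\lambda\ge1$, Chung's lemma gives $v_{\lfloor N/2\rfloor}\le(2+o(1))\sigma^2\kappa/N$. Stage $j$ adds at most $(1+o(1))\sigma^2m\tau_j/N$, and the later stages damp this by $e^{-2\lambda(\tau_j-1)+o(1)}$. As $\lambda\le1$,

$$\limsup_N\frac{N\lambda v_N}{\sigma^2}\le2\lambda\kappa e^{-2\lambda\kappa}+e^2m\sum_j\lambda\tau_je^{-2\lambda\tau_j}\le Cm .$$

Summing over the eigenvectors completes the proof. □

## 5. Example

Toulis et al. (2014) consider a bivariate Poisson model with $\mathcal I=0.2\operatorname{diag}(e^{\theta_1},e^{\theta_2})$ and $\alpha=10/3$. At their parameter $(\log2,\log4)$, the limiting variances from (1) correspond to efficiency $0.74$. At $(\log2,\log400)$, the same schedule gives $0.015$.

By Theorem 4.1, one extra scalar register gives efficiency $1/2$ at both parameters and at every other one. Two extra registers give efficiency one. Block averaging therefore need not beat a well-tuned schedule on a well-conditioned problem. Its advantage is that its asymptotic efficiency does not depend on the problem.

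## 6. Conclusion

For linear stochastic gradient procedures, the efficiency loss of SGD is a consequence of its memory and cannot be tuned away. With $k$ auxiliary registers the worst-case efficiency is at most $k/p$, and implicit SGD with block averaging attains this value when $k$ divides $p$.

Three limitations remain. When $k$ does not divide $p$, our two bounds differ by a factor smaller than two. The impossibility results are proved for the normal model and the class (2), which excludes weight decay and gains adapted nonlinearly from the same stream, as in AdaGrad. Finally, Algorithm 1 uses the horizon, and the sample size needed to approach its limit depends on the design.

## Proof for Lemma 4.1

The state error $s_n=\binom{\theta_n-\theta^*}{r_n}$ satisfies

$$s_n=S_ns_{n-1}+B_nx_n\varepsilon_n,\qquad S_n=\big[\,J-B_nx_nx_n^\top\ \ \ A_n(x_n)\,\big].$$

The matrices $S_n$ are independent. Put $L_n=J^\top(\mathbb ES_N)\cdots(\mathbb ES_{n+1})$. Then $L_NJ=I$ and $L_{n-1}J=L_nJ-L_nB_nH$. Define

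$$M_n=Z^{-1}J^\top L_n^\top Z .$$

Since $H=ZZ^\top$, the increment is $W_n=Z^\top B_n^\top L_n^\top Z$. Taking $v$ to be a column of $L_n^\top Z$ in the definition of $\mathcal R_n$ proves (a).

Given the features, the final error is affine in the independent, centered variables $\varepsilon_n$. The coefficient of $\varepsilon_n$ is $J^\top S_N\cdots S_{n+1}B_nx_n$. Using $\mathcal I=H/\sigma^2$, and then Jensen's inequality conditionally on $x_n$, we obtain

$$\mathbb E(\hat\theta_N-\theta^*)^\top\mathcal I(\hat\theta_N-\theta^*)\ge\sum_n\mathbb E|Z^\top L_nB_nx_n|^2=\sum_n\|W_n\|^2 .$$

This is (b).

The bias is $L_0J(\theta_0-\theta^*)$. Under the hypothesis of (c), it tends to zero for every $\theta^*$. Hence $L_0J\to0$ and $M_0\to0$. □

## Proof for Lemma 4.2

Choose an orthonormal basis of $\mathcal S$ that diagonalizes the quadratic form $(\ell,w)\mapsto|\ell|^2$. Write its elements as $(c_i\ell_i,s_iw_i)$, with $c_i,s_i\ge0$ and $c_i^2+s_i^2=1$. Set $\ell_i=0$ when $c_i=0$, and $w_i=0$ when $s_i=0$. The nonzero $\ell_i$ are orthonormal, and so are the nonzero $w_i$. Then

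$$I-G=\sum c_i^2\ell_i\ell_i^\top,\qquad F=\sum s_i^2w_iw_i^\top,\qquad\|T\|^2=\sum c_i^2s_i^2 .$$

Let $\rho_i=s_i/c_i\in[0,\infty]$. Passing to $\mathcal S[e^{-j}]$ multiplies every $\rho_i$ by $e^{-j}$. A ratio in $(1,e]$ has $c^2s^2\ge1/(4\cosh^21)>1/10$. Hence (3) gives

$$\#\{i:e^j<\rho_i\le e^{j+1}\}\le10\,d_j . \tag{8}$$

Define the projections $E_t=\sum_{\rho_i\le t}\ell_i\ell_i^\top$ and $F_+=\sum_{\rho_i>1}w_iw_i^\top$, and put $t=\delta^{-2}$. The hypothesis on the columns implies

$$W=F_+W+K_1M,\qquad M=E_tM+K_2W,$$

where $K_1=\sum_{\rho_i\le1}\rho_iw_i\ell_i^\top$ and $K_2=\sum_{\rho_i>t}\rho_i^{-1}\ell_iw_i^\top$. Note that $\|K_2\|_{\rm op}\le\delta^2$.

Write $\Gamma=\nabla\Phi(M)$. The three terms in the definition of $\varphi'$ give, respectively,

$$\Gamma=M\Psi\ \text{ with }\ \|\Psi\|_{\rm op}\le1/\delta,\qquad\|\Gamma\|_{\rm op}\le1,\qquad\|M\Gamma^\top\|_{\rm op}\le1 .$$

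In particular, $\Gamma=E_t\Gamma+K_2W\Psi$. Therefore

$$\begin{aligned}\langle\Gamma,W\rangle&=\langle F_+E_t\Gamma,W\rangle+\langle K_2W\Psi,F_+W\rangle+\operatorname{tr}(K_1M\Gamma^\top)\\&\le\|F_+E_t\|\,\|W\|+\delta\|W\|^2+\sum_{\rho_i\le1}\rho_i .\end{aligned}$$

By (8), the last sum is at most $Y$. It remains to show that $\|F_+E_t\|^2=\operatorname{tr}(F_+E_t)\le k+X$.

Both $F_+-F$ and $E_1-(I-G)$ have nuclear norm at most $\sum\min(c_i^2,s_i^2)\le2\|T\|^2\le2d_0$. Hence

$$\operatorname{tr}(F_+E_t)\le\operatorname{tr}F(I-G)+4d_0+\#\{i:1<\rho_i\le t\}. \tag{9}$$

Since $\operatorname{tr}F-\operatorname{tr}G=\dim\mathcal S-p\in[0,k]$, we have $\operatorname{tr}F(I-G)\le k+\operatorname{tr}G(I-F)$.

Let $\Xi$ be the diagonal matrix whose $i$-th entry is the length of $[i-1,i]\cap[0,\operatorname{tr}G]$. Inserting $I=(I-\Xi)+\Xi$ gives

$$\|G^{1/2}(I-F)^{1/2}\|\le\|G^{1/2}(I-\Xi)\|+\|\Xi(I-F)^{1/2}\|\le\sqrt{d(g)}+\sqrt{d(f)} .$$

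The last step uses $\operatorname{tr}G\le\operatorname{tr}F$. Thus $\operatorname{tr}G(I-F)\le2d_0$. Substituting into (9) and applying (8) finishes the proof. □

## Proof for Lemma 4.3

We integrate by parts over rotations, a device familiar from covariance estimation (Stein, 1986). Here $P,F,G,T,V$ and $d$ refer to $\mathcal S^H$, and $P^\perp=I-P$. If a subspace is moved by $e^{s\mathsf X}$, its projection has derivative

$$\dot P=P^\perp\mathsf XP+P\mathsf X^\top P^\perp \tag{10}$$

at $s=0$. Replacing $U$ by $Ue^{s\Omega}$, with $\Omega$ antisymmetric, corresponds to

$$\mathsf X=-\operatorname{diag}\big(\Lambda^{-1/2}\Omega\Lambda^{1/2},\ \Lambda^{1/2}\Omega\Lambda^{-1/2}\big). \tag{11}$$

*An identity for each pair of coordinates.* Fix $\Lambda$ with $\lambda_i/\lambda_{i+1}\ge e^\gamma$ for all $i$, and fix $i<j$. With $E_{ij}$ the matrix units, take

$$\Omega=E_{ij}-E_{ji},\qquad D=E_{ij}+E_{ji},\qquad\hat\Omega=\operatorname{diag}(\Omega,\Omega),\qquad\hat D=\operatorname{diag}(D,-D).$$

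If $e^{2\omega}=\lambda_i/\lambda_j$, then (11) equals $\sinh\omega\,\hat D-\cosh\omega\,\hat\Omega$. Put $t_i=f_i+g_i$ and $N_{ij}=\|P^\perp\hat DP\|^2$. From (10) and $D\Omega-\Omega D=2(E_{jj}-E_{ii})$, we obtain

$$\operatorname{tr}(\dot P\hat D)=2\sinh\omega\;N_{ij}-2\cosh\omega\,(t_i-t_j).$$

The left side has mean zero, because the law of $U$ is rotation invariant. Therefore

$$\mathbb E(t_i-t_j)=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\,\mathbb EN_{ij}\ge0 .$$

Equivalently, $\mathbb E[N_{ij}-(t_i-t_j)]=2\,\mathbb E(t_i-t_j)/(\lambda_i/\lambda_j-1)$. Since $0\le t_i\le2$, telescoping gives $\sum_i(t_i-t_{i+l})\le2l$. Hence

$$\sum_{i<j}\mathbb E[N_{ij}-(t_i-t_j)]\le\sum_{l\ge1}\frac{4l}{e^{\gamma l}-1}\le\int_0^\infty\frac{4s\,ds}{e^{\gamma s}-1}\le\frac7{\gamma^2}. \tag{12}$$

*The left side of (12) controls the defect.* Expanding $N_{ij}=\operatorname{tr}(\hat DP^\perp\hat DP)$ gives

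$$N_{ij}-(t_i-t_j)=2(1-f_i)f_j+2(1-g_i)g_j-2F_{ij}^2-2G_{ij}^2+4T_{ii}T_{jj}+4T_{ij}T_{ji}.$$

Let $\iota(f)=\sum_{i<j}(1-f_i)f_j$. We have $2\sum_{i<j}F_{ij}^2=V(f)-\|T\|^2$, and similarly for $G$. The sum of the last display over $i<j$ is therefore

$$2\iota(f)+2\iota(g)-V+\Big(\|T+T^\top\|^2-4\sum_iT_{ii}^2\Big)+2(\operatorname{tr}T)^2 .$$

The last two terms are nonnegative. So (12) gives $2\,\mathbb E[\iota(f)+\iota(g)]\le\mathbb EV+7/\gamma^2$.

Multiplying the two expressions for $d(f)$ gives

$$d(f)^2\le\iint_{s<s'}(1-f(s))f(s')\,ds\,ds'=\iota(f)+V(f)/2 ,$$

and the same holds for $g$. Since $d^2\le2d(f)^2+2d(g)^2$, we conclude that

$$\mathbb E\,d^2\le2\,\mathbb EV+7/\gamma^2 . \tag{13}$$

*Part (a).* By (3) and (13), $(\mathbb Ed)^2\le4\,\mathbb Ed+7/\gamma^2$. Hence $\mathbb Ed\le4+3/\gamma$.

*Part (b).* Inequality (13) holds conditionally on $\Lambda$. Increasing $\log\lambda_i$ corresponds to $\mathsf X=\frac12\operatorname{diag}(-E_{ii},E_{ii})$, so (10) gives

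$$\frac{\partial t_i}{\partial\log\lambda_i}=f_i(1-f_i)+g_i(1-g_i)+2T_{ii}^2 .$$

Because $0\le t_i\le2$, the average of this derivative over an interval of length $\gamma$ is at most $2/\gamma$. Thus $\mathbb EV\le2p/\gamma$, and (13) gives the claim.

*Part (c).* By (10) and (11), $\|\dot P\|\le\sqrt2\,\|\mathsf X\|\le2\sqrt\kappa\,\|\Omega\|$. The defect is a $2$-Lipschitz function of the diagonal of $P$ in the $\ell_1$ norm. Its rate of change is therefore at most $2\sqrt{2p}\,\|\dot P\|\le6\sqrt{\kappa p}\,\|\Omega\|$. □

## References

Arjevani, Y., Shalev-Shwartz, S., and Shamir, O. On lower and upper bounds in smooth and strongly convex optimization. *Journal of Machine Learning Research*, 17, 2016.

Asi, H. and Duchi, J. C. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM Journal on Optimization*, 29, 2019.

Chung, K. L. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25, 1954.

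Fabian, V. On asymptotically efficient recursive estimation. *Annals of Statistics*, 6, 1978.

Frisch, R. and Waugh, F. V. Partial time regressions as compared with individual trends. *Econometrica*, 1, 1933.

Ge, R., Kakade, S. M., Kidambi, R., and Netrapalli, P. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. In *NeurIPS*, 2019.

Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.

Luo, Q., Yu, H., and Li, X. BAdam: a memory efficient full parameter optimization method for large language models. In *NeurIPS*, 2024.

Meckes, E. S. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

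Pan, R., Ye, H., and Zhang, T. Eigencurve: optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. In *ICLR*, 2022.

Polyak, B. T. and Juditsky, A. B. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 1992.

Robbins, H. and Monro, S. A stochastic approximation method. *Annals of Mathematical Statistics*, 22, 1951.

Ruppert, D. Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University, 1988.

Sakrison, D. J. Efficient recursive estimation; application to estimating the parameters of a covariance function. *International Journal of Engineering Science*, 3, 1965.

Sharan, V., Sidford, A., and Valiant, G. Memory-sample tradeoffs for linear regression with small error. In *STOC*, 2019.

Stein, C. Lectures on the theory of estimation of many parameters. *Journal of Soviet Mathematics*, 34, 1986.

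Toulis, P., Rennie, J., and Airoldi, E. M. Statistical analysis of stochastic gradient methods for generalized linear models. In *ICML*, 2014.

Toulis, P., Tran, D., and Airoldi, E. M. Towards stability and optimality in stochastic gradient descent. In *AISTATS*, 2016.

Wu, Z., Wang, Z., and Deng, M. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.
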